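# Distribution-Free Localization of Rumor Sources on Nonamenable Trees Using a Tilted Types Center

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to locate the source of an infection on an irregular tree when the law of the transmission delays is unknown. The types center compares average arm lengths. Replacing the average by an exponential moment gives the *tilted types center*, which is computed in two passes over the infection. On every nonamenable tree of bounded degree, we prove that its distance from the source has an exponential tail. The bound is the same for every source and every delay law, provided that the delays are identically distributed and independent across transmitting nodes. It holds simultaneously at all times at which the infection is finite. If the degrees are at most $\Delta$, and dead ends and unbranched stretches have length at most about $D$, the error from a complete snapshot is $\mathcal O(D\log(D\log\Delta))$. No estimator achieves a smaller worst-case order, even if it knows the law and the time. For degrees between $3$ and $\Delta$, the optimal error is therefore $\Theta(\log\log\Delta)$, and the lower bound already holds for exponential delays. No amenable tree of bounded degree admits such a uniform guarantee. The estimator uses an arbitrary reference node fixed in advance. Without it, the tail remains exponential for each law on $(0,\infty)$, with constants that depend on the law.

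**Index Terms**—Rumor source detection, Distribution-free inference, Message passing, Minimax bounds, Trees

## 1 Introduction

Rumors, computer viruses and diseases are usually observed only after they have spread. An investigator may know the network and the infected nodes, but rarely knows when the outbreak began or how long a transmission takes. The network is also irregular, so a branch may hold many infected nodes either because it was infected early or because it has many edges. An estimator has to tell these two explanations apart.

Most guarantees rely on symmetry. Rumor centrality is the maximum likelihood (ML) estimator on regular trees with exponential delays [2], and its distance from the source is studied in [5]. Its analysis is extended in [3] to more general delays, on Galton–Watson trees and on trees whose branches grow at comparable polynomial rates. In [4], confidence sets of bounded size are constructed for regular trees. That work also shows by example that its estimators can fail on an asymmetric tree, and it names more general trees and graphs as the main open direction.

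Without symmetry, existing results use specific features of the spreading model. The Jordan center has bounded error on irregular trees in a discrete-time model, provided that the transmissions taking a single time slot form a supercritical process [6]. Its optimality in the sense of most likely infection paths is studied in [7]. Likelihoods on general trees are treated in [8] for Markovian spreading. In [9], simulation of a known model gives confidence sets with guaranteed coverage on arbitrary networks.

Our starting point is the types center of Kesavareddigari, Spencer, Eryilmaz and Srikant [1], which builds on [10]. It approximates the ML estimate on an extended star. On a general tree, their relative-leaf counting algorithm averages arm lengths recursively, and its accuracy is assessed by simulation. This averaging has a useful property: the expected value of a message does not depend on the shape of the branch that sends it.

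We keep that property and change the recursion by one constant factor. The resulting estimator has bounded error on every nonamenable tree of bounded degree. It needs no moment or smoothness assumption, and the error bound itself does not depend on the delay law. To our knowledge, no guarantee of this kind was known, even on regular trees. We also show that the bound has the optimal order and that the class of trees cannot be enlarged.

Several ingredients are classical. Weighting a tree by a flow is a standard device [11], and exponentially growing counts underlie the theory of age-dependent branching processes [12]. We use symmetrization for weighted empirical processes, as in [13]. Guarantees that hold at all times appear in [14] for specific growth models. The benefit of a fixed reference node is related to the failure of the Hunt–Stein theorem for nonamenable groups [15].

Sections 2.1 and 2.2 give the model and the estimator. Section 2.3 proves the error bound. Section 2.4 treats several sources, the removal of the reference node, and some other networks. Section 3.1 gives the algorithm, Section 3.2 the matching lower bound, and Section 3.3 the characterization by nonamenability.

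## 2 Source Estimation in Nonamenable Trees

### 2.1 Model

Let $\mathcal G$ be an infinite tree with graph distance $d$ and degrees at most $\Delta$, where $\Delta\ge3$. Each node $u$ carries a vector of delays $(\omega_{uv})_{v\sim u}$ in $[0,\infty]$, where $\omega_{uv}$ is the time that $u$ needs to infect $v$. We make two assumptions.

- The vectors at different nodes are independent.
- Every $\omega_{uv}$ has the same law $F$.

The delays out of one node may be arbitrarily dependent. Thus the model includes the SI model with any waiting time law. It also includes SIR and independent cascade models, with recovered nodes counted as infected. With a single source, each edge is used in one direction only, so the usual model with one delay per undirected edge is covered.

The source $s$ is infected at time $0$. The infection time $T(v)$ is the sum of the delays along the path from $s$ to $v$, and $S_t=\{v:T(v)\le t\}$. Each node is *visible* with probability $p\in(0,1]$, independently of everything else. The snapshot $R_t$ is the set of visible nodes in $S_t$. The case $p=1$ is the usual complete snapshot. We call $t$ *admissible* if $S_t$ is finite and $R_t\ne\emptyset$. The observer knows $\mathcal G$ and $R_t$, but not $F$, $p$ or $t$.

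The *core* of $\mathcal G$ is the union of its doubly infinite paths. If it is nonempty, it is a tree without leaves, and the rest of $\mathcal G$ consists of finite trees attached to it.

**Definition 1.** For an integer $D\ge1$, the tree $\mathcal G$ is *$D$-branching* if every node is within distance $D$ of the core, and every core path on $D$ nodes contains a node with at least three core neighbors.

Every tree of minimum degree at least $3$ is $1$-branching. Section 3.3 shows that a bounded-degree tree is $D$-branching for some $D$ exactly when it is nonamenable.

### 2.2 Derivation of the Tilted Types Center

Let $\mathcal G$ be $D$-branching. In this section, nodes, neighbors and degrees refer to the core. Set
$$\lambda=1.1^{1/D},\qquad \kappa=\lambda^{1/4}.$$

Let $R$ be a finite set. For neighbors $u$ and $v$, put $Z_u(v)=0$ if the branch at $v$ pointing away from $u$ contains no node of $R$. Otherwise put
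$$Z_u(v)=\mathbf 1\{v\in R\}+\frac{\lambda}{\deg v-1}\sum_{w\sim v,\,w\ne u}Z_v(w).\tag{1}$$
For a complete snapshot, taking $\lambda=1$ would give the average arm length of [1, Eq. (31)]. On a regular tree, taking $\lambda=\deg v-1$ would give the subtree sizes used in rumor centrality. Our choice makes the messages grow exponentially with the age of a branch, at a rate that every branch can sustain.

The messages into $v$ combine to give
$$Z(v;R)=\mathbf 1\{v\in R\}+\frac{\lambda}{\deg v}\sum_{w\sim v}Z_v(w)=\sum_{x\in R}\lambda^{d(v,x)}\mu_v(x).\tag{2}$$
Here $\mu_v(x)$ is the probability that a non-backtracking random walk in the core, started at $v$, visits $x$. From Definition 1, (1) and (2),
$$\mu_v(x)\le2^{-\lfloor d(v,x)/D\rfloor},\qquad Z(v;R)\ge\tfrac12Z_u(v).\tag{3}$$

Many distant nodes can be almost as old as the source, and some of them will look older by chance. To handle this, fix any core node $o$ before the infection is observed, and define the score
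$$H(v;R)=\kappa^{-d(o,v)}Z(v;R).$$
The node $o$ may be arbitrarily far from $s$. Each step away from $o$ is penalized. Only one path leads from $s$ toward $o$, and we will show that the delays along it outweigh the reward.

**Definition 2.** The *tilted types center* $\hat s(R)$ is any maximizer of $H(\cdot\,;R)$ over the *hull* of $R$, which is the smallest subtree containing its core nodes. If $R$ misses the core, $\hat s(R)$ is any node of $R$.

The restriction to the hull costs little. Suppose $v$ is at distance $n\ge1$ from its nearest hull node $h$. Then (3) gives $H(v;R)\le2(\lambda\kappa)^n2^{-\lfloor n/D\rfloor}H(h;R)\le4H(h;R)$. Hence, whenever $R$ meets the core,
$$H(\hat s(R);R)\ge\tfrac14\sup_vH(v;R).\tag{4}$$

### 2.3 Error Analysis for the Tilted Types Center

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be $D$-branching with degrees at most $\Delta$. Take any reference node, any source, any delay model as in Section 2.1, any $p\in(0,1]$ and any $k\ge1$. With probability at least $1-e^{-k}$,*
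$$d(\hat s(R_t),s)\le C\Big[D\ln(D\ln\Delta)+\Big(D+\frac1p\Big)k\Big]\quad\text{for all admissible }t.\tag{5}$$

In particular, suppose the degrees lie in $[3,\Delta]$ and the snapshot is complete. Then a ball of radius $\mathcal O(\ln\ln\Delta+\ln(1/\epsilon))$ around $\hat s$ contains the source with probability at least $1-\epsilon$, for $\epsilon\le1/e$. The observation time may depend on the outbreak in any way. For example, it may be the first time that $n$ nodes are infected.

*Proof of Theorem 1.* Throughout the proof, $c$ and $C$ denote positive absolute constants whose values may change. It suffices to treat integer $k$ and to obtain failure probability $Ce^{-ck}$. We begin with two reductions.

First, we may assume that $F$ has no atom at $0$. To see this, add $\varepsilon>0$ to every delay. If $S_t$ is finite, then $S_{t'}=S_t$ for some $t'>t$. For all small $\varepsilon$, the modified infection at time $t'$ also equals $S_t$. So a violation of (5) persists for all small $\varepsilon$, and Fatou's lemma applies.

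Let $\sigma_n$ be the sum of the first $n$ terms of an i.i.d. sequence with law $F$, and let $F_n(a)=\Pr\{\sigma_n\le a\}$. For every $\beta>0$ we have $F_n(a)\le e^{\beta a}(\mathbb Ee^{-\beta\sigma_1})^n$. Thus $F_n(a)$ now decays faster than any exponential in $n$, and every $S_t$ is almost surely finite.

Second, we pass to the core. List the infected core nodes in order of infection. Except with probability $e^{-k}$, either the list has fewer than $\lceil k/p\rceil$ entries, or one of its first $\lceil k/p\rceil$ entries is visible. We work on this event.

If $R_t$ misses the core, every infected node is then within $2D+k/p$ of $s$, so (5) holds. Otherwise only the core matters. There, the infection is a time shift of one started at the core node nearest to $s$. We may therefore assume that $\mathcal G$ is its own core, and that
$$\text{every nonempty }R_t\text{ contains a node within distance }k/p\text{ of }s.\tag{6}$$

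Root the tree at $s$. Write $|x|=d(s,x)$, and let $x^-$ be the parent of $x$. Fix $x\ne s$. For a descendant $y$ of $x$, let $\tau(y)$ be the total delay from $x$ to $y$. Let $\mu(y)$ be the probability that a walk from $x$, moving to a uniform child at each step, visits $y$. If $y$ is $n$ levels below $x$, then $\mu(y)\le2^{-\lfloor n/D\rfloor}$. Define
$$G_n(a)=\sum_{y\text{ at level }n}\mu(y)\mathbf 1\{\tau(y)\le a\},\qquad Y_x(a)=1+(\lambda-1)\sum_{n\ge0}\lambda^nG_n(a).$$
The messages computed from the full set $S_t$ satisfy
$$Z_{x^-}(x)=\frac{Y_x(t-T(x))-1}{\lambda-1}.\tag{7}$$

The mean of $Y_x(a)$ is the same for every branch. With $N(a)=\#\{n\ge0:\sigma_n\le a\}$, it equals
$$m(a):=1+(\lambda-1)\sum_{n\ge0}\lambda^nF_n(a)=\mathbb E\,\lambda^{N(a)}.$$
This function is finite and nondecreasing, and it equals $1$ on $[-\infty,0)$. In the same way, $Y_x(a)$ is the average over the walk of $\lambda$ raised to the number of visited nodes with $\tau\le a$.

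Lemma 1 compares $Y_x$ with $m$ at all ages at once. Lemma 2 shows that delays reduce $m$ at a rate that does not depend on $F$.

**Lemma 1.**

*a) Let $W_x=\sup_aY_x(a)/m(a)$. Then $\|W_x\|_q\le C\sqrt q$ for all $q\ge2$.*

*b) There is a random variable $\rho_x\in\{1,2,\dots,\infty\}$ with the following properties.*

- *For finite $j$, the event $\{\rho_x=j\}$ is determined by the delay vectors of the nodes fewer than $jD$ levels below $x$, including $x$.*
- *$\mathbb E[e^{c\rho_x};\rho_x<\infty]\le1$.*
- *If $\rho_x=\infty$, then $Y_x(a)\ge c\,m(a)$ for all $a$.*

*Proof of Lemma 1.* Let $\mathcal F_j$ be generated by the delay vectors of the nodes fewer than $jD$ levels below $x$. For $jD<n\le(j+1)D$, put
$$K_n=\sup_a\big|G_n(a)-\mathbb E[G_n(a)\mid\mathcal F_j]\big|.$$

From each $y$ at level $jD$, run an independent walk to a descendant $y'$ at level $n$. Then $G_n(a)$ is the average of $\sum_y\mu(y)\mathbf 1\{\tau(y')\le a\}$ over these walks. Given $\mathcal F_j$, the times $\tau(y')$ are independent. Jensen's inequality and symmetrization with independent signs $\epsilon_y$ give
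$$\|K_n\|_q\le2\Big\|\sup_a\Big|\sum_y\epsilon_y\mu(y)\mathbf 1\{\tau(y')\le a\}\Big|\Big\|_q.$$
Condition on the times $\tau(y')$ and sort them. The supremum is at most the largest absolute partial sum of a Rademacher series. The inequalities of Doob and Khintchine now give
$$\|K_n\|_q\le4\sqrt q\,\Big(\sum_y\mu(y)^2\Big)^{1/2}\le4\sqrt q\,2^{-j/2}.\tag{8}$$

Let $M_j(a)=\mathbb E[Y_x(a)\mid\mathcal F_j]$ and $n'=(j+1)D$. Consider the difference $\mathbb E[G_n(a)\mid\mathcal F_{j+1}]-\mathbb E[G_n(a)\mid\mathcal F_j]$.

- For $n\le jD$, it vanishes.
- For $jD<n\le n'$, its absolute value is at most $K_n$.
- For $n=n'+i$, it is the convolution of the difference at level $n'$ with the law of $\sigma_i$. That difference vanishes at negative arguments, so the absolute value is at most $K_{n'}F_i(a)$.

Summing over $n$ and using $m\ge1$, we obtain
$$|M_{j+1}(a)-M_j(a)|\le m(a)B_j,\qquad B_j:=(\lambda-1)\sum_{jD<n<n'}\lambda^nK_n+\lambda^{n'}K_{n'}.\tag{9}$$
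The variable $B_j$ is $\mathcal F_{j+1}$-measurable, and its coefficients sum to at most $2(1.1)^{j+1}$. By (8),
$$\|B_j\|_q\le9\sqrt q\,(0.78)^j.\tag{10}$$
Almost surely, $M_j(a)\to Y_x(a)$ for all rational $a$. By (9) and right-continuity,
$$|Y_x(a)-M_J(a)|\le m(a)\sum_{j\ge J}B_j\quad\text{for all }a\text{ and }J.\tag{11}$$
Since $M_0=m$, part a) follows from (10) and (11).

For part b), Markov's inequality with $q=30$ gives $\Pr\{B_j>0.8^j\}\le C2^{-j}$. Since $0.8\cdot1.1^2<1$, we can fix an absolute integer $J\ge1$ such that, with $\theta=1.1^{-J}$,
$$\sum_{j\ge J}0.8^j\le\frac{\theta^2}{16},\qquad\sum_{j\ge J}\Pr\{B_j>0.8^j\}\le\frac\theta8.$$
Put $L=JD$. Choose $z\in(0,\infty]$ with $\Pr\{\sigma_L<z\}\le\theta/2\le\Pr\{\sigma_L\le z\}$. The first $L$ indices contribute at most $L$ to $N(a)$, so
$$\theta\,m(a)\le\mathbb E\,m(a-\sigma_L)\le\tfrac\theta2\,m(a)+m(a-z).$$
Thus $m(a-z)\ge\frac\theta2m(a)$ for every $a$.

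Let $X$ be the $\mu$-mass of the nodes at level $L$ with $\tau\le z$. Then $0\le X\le1$ and $\mathbb EX\ge\theta/2$, so $\Pr\{X\ge\theta/4\}\ge\theta/4$. On that event, for all $a$,
$$M_J(a)\ge\sum_{y\text{ at level }L}\mu(y)\,m(a-\tau(y))\ge\frac{\theta^2}{8}\,m(a).$$

Set $\rho_x=J$ if $X<\theta/4$. Otherwise set $\rho_x=j+1$ for the first $j\ge J$ with $B_j>0.8^j$, and $\rho_x=\infty$ if there is no such $j$. If $\rho_x=\infty$, then (11) gives $Y_x\ge\theta^2m/16$.

Finally, $\Pr\{\rho_x<\infty\}\le1-\theta/8$, and $\Pr\{\rho_x=j+1\}\le C2^{-j}$ for $j\ge J$. The exponential moment bound therefore holds for a small enough absolute $c$. □

**Lemma 2.** *For $0\le y\le a$ and $n\ge0$, we have $F_n(y)\,m(a-y)\le\lambda^{-n}m(a)$.*

*Proof of Lemma 2.* On the event $\{\sigma_n\le y\}$,
$$N(a)\ge n+\#\{i\ge0:\sigma_{n+i}-\sigma_n\le a-y\}.$$
The last count is independent of $\sigma_n$ and has the law of $N(a-y)$. Raise $\lambda$ to both sides and take expectations. □

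The source itself may be held up by very long delays. We therefore measure all scores against a nearby node whose branch behaves well. Put $k_0=kD$.

**Claim 1.** *With probability at least $1-e^{-ck}$, there is a node $g$, determined by the delays, such that $1\le|g|\le k_0$, $\rho_g=\infty$, and $T(g)\le T(x)$ whenever $|x|\ge k_0$.*

*Proof of Claim 1.* Let $\mathcal H_n$ be generated by the delay vectors of the nodes with $|x|<n$. Let $u_n$ minimize $T$ among the nodes with $|x|=n$, with ties broken by a fixed rule. Then $u_n$ is $\mathcal H_n$-measurable, and $T(u_n)\le T(x)$ whenever $|x|\ge n$.

Set $n_0=1$ and $n_{i+1}=n_i+D\rho_{u_{n_i}}$, keeping the value $\infty$ once it is reached. By Lemma 1b), these are stopping times for $(\mathcal H_n)$. The delay vectors at and below $u_{n_i}$ are unrevealed at time $n_i$. Hence $e^{c(n_i-1)/D}\mathbf 1\{n_i<\infty\}$ is a nonnegative supermartingale with initial value $1$.

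By the maximal inequality, all finite $n_i$ are at most $k_0$, except with probability $e^{-ck}$. Take $g=u_{n_i}$ for the last finite $n_i$. □

From now on we work on the event of Claim 1, and we write $A_t=m(t-T(g))\ge1$.

**Claim 2.** *Outside an event of probability $Ce^{-ck}$, for all $v$ and $t$,*
$$H(v;S_t)\le Ce^{Ck}D^3\ln\Delta\cdot\kappa^{-d(o,s)-|v|/2}A_t.$$

*Proof of Claim 2.* Apply Lemma 1a) and Markov's inequality with $q=2|x|\ln\Delta+k$. At most $\Delta^n$ nodes have $|x|=n$. So, except with probability $e^{-k}$,
$$W_x\le C(|x|\ln\Delta+k)\quad\text{for all }x\ne s.\tag{12}$$

Let $s=w_0,w_1,\dots$ be the path from $s$ to $o$. For each index $i\ge k_0$ on this path, let $\eta_i$ be the total delay from $w_{k_0}$ to $w_i$. It has the law of $\sigma_{i-k_0}$, so $\Pr\{F_{i-k_0}(\eta_i)\le u\}\le u$ for $u\in[0,1]$. Except with probability $\sum_{j\ge k}1.1^{-j/2}$, we have
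$$F_{i-k_0}(\eta_i)>\lambda^{-i/2}$$
for all such $i$ that are multiples of $D$. For these $i$, Lemma 2 shows that whenever $w_i\in S_t$,
$$m(t-T(w_i))\le\lambda^{k_0-i/2}\,m(t-T(w_{k_0}))\le\lambda^{k_0-i/2}A_t.\tag{13}$$

Now let $x\in S_t$ with $|x|\ge k_0$. Let $i$ be the number of edges shared by the paths from $s$ to $x$ and from $s$ to $o$. Then
$$m(t-T(x))\le1.1\,\lambda^{k_0-i/2}A_t.$$
For $i\ge k_0$, this follows from (13) after rounding $i$ down to a multiple of $D$. For $i<k_0$, it follows from $T(x)\ge T(g)$. Since $d(o,x)=d(o,s)+|x|-2i$ and $\lambda^{1/2}=\kappa^2$, the index $i$ cancels:
$$\kappa^{-d(o,x)}m(t-T(x))\le1.1\,\lambda^{k_0}\kappa^{-d(o,s)-|x|}A_t.\tag{14}$$

Combine (7), (12) and (14). Using $(\lambda-1)^{-1}\le CD$ and $|x|\kappa^{-|x|/2}\le CD$, we get
$$\kappa^{-d(o,x)}Z_{x^-}(x)\le Q_t\,\kappa^{-|x|/2},\qquad Q_t:=Ce^{Ck}D^2\ln\Delta\cdot\kappa^{-d(o,s)}A_t.\tag{15}$$
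This also holds for $x\notin S_t$, where the left side is zero. For $1\le|x|<k_0$, unfolding (1) down to distance $k_0$ from $s$ gives
$$Z_{x^-}(x)\le\lambda^{k_0}\Big(k_0+\max_{|y|=k_0}Z_{y^-}(y)\Big)\le Ce^{Ck}D^2\ln\Delta\cdot A_t.$$
After enlarging $C$, (15) therefore holds for every $x\ne s$.

Finally, let $v=y_0,y_1,\dots,y_n=s$ be the path from $v$ to $s$. Split (2) according to where the walk leaves this path:
$$Z(v;S_t)\le\sum_{i=0}^n\lambda^i\mu_v(y_i)\Big[\mathbf 1\{y_i\in S_t\}+\lambda\max_{x:\,x^-=y_i}Z_{y_i}(x)\Big].$$
For $y_i\ne s$, the indicator is at most $Z_{y_i^-}(y_i)$. For $y_i=s$, it is at most $A_t$. By (15), the bracket multiplied by $\kappa^{-d(o,y_i)}$ is at most $CQ_t\kappa^{-(n-i)/2}$. With (3), this yields
$$H(v;S_t)\le CQ_t\,\kappa^{-n/2}\sum_{i\ge0}(\lambda\kappa^{3/2})^i\,2^{-\lfloor i/D\rfloor}\le CD\,Q_t\,\kappa^{-n/2}.\qquad\square$$

**Claim 3.** *Outside an event of probability $Ce^{-ck}$, for all admissible $t$,*
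$$\sup_vH(v;R_t)\ge\frac{c\,p}{\sqrt{Dk}}\,\kappa^{-d(o,s)-k_0-k/p}A_t.$$

*Proof of Claim 3.* By (3), (7) and Lemma 1b),
$$1+Z(g;S_t)\ge Y_g(t-T(g))\ge cA_t.$$
Condition on the delays. As $t$ increases, $Z(g;R_t)-pZ(g;S_t)$ runs through partial sums of independent centered variables. The squares of their ranges sum to at most
$$\sum_x\lambda^{2d(g,x)}\mu_g(x)^2\le\sum_{n\ge0}\lambda^{2n}2^{-\lfloor n/D\rfloor}\le CD.$$
By the maximal form of Hoeffding's inequality, except with probability $e^{-k}$,
$$Z(g;R_t)\ge cpA_t-C\sqrt{Dk}\quad\text{for all }t.$$
The node $x_0$ supplied by (6) has $Z(x_0;R_t)\ge1$. Hence at least one of $Z(g;R_t)$ and $Z(x_0;R_t)$ is at least $cpA_t/\sqrt{Dk}$. Both nodes are within $k_0+k/p$ of $s$. □

We now combine Claims 2 and 3, using $H(v;R_t)\le H(v;S_t)$. The unknown quantities $A_t$ and $d(o,s)$ cancel. For all $v$ and all admissible $t$,
$$H(v;R_t)\le\Gamma\,\kappa^{-d(s,v)/2}\sup_wH(w;R_t),\qquad\Gamma:=\frac{Ce^{Ck}D^4\ln\Delta}{p}\,\kappa^{k/p}.\tag{16}$$
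By (4), $\kappa^{d(s,\hat s)/2}\le4\Gamma$. Take logarithms, and use $\ln\kappa=(\ln1.1)/(4D)$ and $D\ln(1/p)\le D\ln D+1/p$. This gives (5). □

### 2.4 Qualitative Properties of the Tilted Types Center

The score is a sum of nonnegative contributions from the observed nodes. As a result, several sources do not pull the estimate to a point between them.

**Corollary 1.** *In the setting of Theorem 1, suppose that $r$ sources start at arbitrary fixed times. With probability at least $1-e^{-k}$, at every admissible time, $\hat s(R_t)$ is within distance*
$$C\big[D\ln(D\ln\Delta)+(D+1/p)(k+\ln r)\big]$$
*of one of the sources.*

*Proof of Corollary 1.* The snapshot is the union of the single-source snapshots $R_t^{(i)}$. Apply the proof of Theorem 1 to each of them, with $C(k+\ln r)$ in place of $k$. If $R_t$ misses the core, the second reduction in that proof gives the result. Otherwise,
$$H(v;R_t^{(i)})\le H(v;R_t)\le\sum_jH(v;R_t^{(j)}).$$
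So (16) holds for $R_t$, with $r\Gamma$ in place of $\Gamma$ and with the distance to the nearest source. Now apply (4). □

The reference node is what makes the constants independent of $F$. Define the *reference-free center* by maximizing $Z$ in place of $H$ in Definition 2. For a complete snapshot of a tree without leaves, it uses only the unlabeled infected tree and the degrees of its nodes.

**Theorem 2.** *Let $\mathcal G$ be $D$-branching with degrees at most $\Delta$, and let $F$ be a law on $(0,\infty)$. There are $C_1,c_1>0$, depending only on $F,D,\Delta$ and $p$, such that the following holds for every source and every $k\ge1$. With probability at least $1-C_1e^{-c_1k}$, the reference-free center is within distance $k$ of the source at all admissible times.*

*Proof of Theorem 2.* We follow the proof of Theorem 1, allowing constants to depend on $F,D,\Delta$ and $p$. Only (14) needs a replacement.

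By a Chernoff bound, there is $\gamma>0$ with $F_n(\gamma n)\le\Delta^{-4n}$ for all $n\ge1$. Apply this to the last $|x|-k_0$ edges of the path from $s$ to $x$. Except with probability $\sum_{n\ge2k_0}\Delta^{-n}$, every $x$ with $|x|\ge2k_0$ then has $T(x)\ge T(g)+\gamma|x|/2$.

Choose $b<\infty$ with $F_1(b)\ge\lambda^{-1/2}$. Lemma 2 with $n=\lfloor y/b\rfloor$ gives $m(a-y)\le\lambda^{-\lfloor y/b\rfloor/2}m(a)$ for $0\le y\le a$. Hence there is $\kappa_0\in(1,\kappa]$ such that
$$m(t-T(x))\le Ce^{Ck}\kappa_0^{-|x|}A_t\quad\text{for all }x\in S_t\text{ with }|x|\ge k_0.$$
The rest of the proof applies after deleting the factors $\kappa^{-d(o,\cdot)}$ and replacing $\kappa$ by $\kappa_0$ elsewhere. Rescaling $k$ gives the statement. □

For $p=1$, Theorem 2 also gives guarantees on two other kinds of networks.

First, take any graph with degrees in $[3,\Delta]$. The conclusion holds at all times at which the infected set induces a tree. Indeed, lift the infection to the universal cover, and give the other lifts fresh delay vectors. The two infections agree for as long as no cycle is induced.

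Second, take a random tree with i.i.d. degrees in $\{2,\dots,\Delta\}$, as in the simulations of [1]. Assume independent delays and a source of degree at least $3$, and suppress the nodes of degree $2$. Given the reduced tree, its edge lengths are i.i.d. geometric, so they simply become part of the unknown delay law. Theorem 2 then applies to the reduced tree. By a Chernoff bound and a union bound, all reduced paths of $k$ edges from $s$ have original length $\mathcal O(k)$, except with probability $e^{-k}$. The error thus has an exponential tail when we average over the tree.

## 3 Efficiency and Optimality

### 3.1 The Algorithm and Its Computational Complexity

Messages from outside the hull are zero, so (1) can be evaluated in two passes. Degrees below are core degrees.

**Algorithm 1.** *The tilted types center.*

*Inputs:* the snapshot $R$, its hull, and the hull node $h$ nearest to $o$.

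1. Root the hull at $h$.
2. Visit the nodes $v$ from the leaves upward. Set $\Sigma(v)\leftarrow\sum_wZ_v(w)$, summing over the children $w$ of $v$. If $v$ has a parent $u$, set
$$Z_u(v)\leftarrow\mathbf 1\{v\in R\}+\lambda\,\Sigma(v)/(\deg v-1).$$
3. Visit the nodes $v$ from $h$ downward. If $v$ has a parent $u$, add $Z_v(u)$ to $\Sigma(v)$. For each child $w$, set
$$Z_w(v)\leftarrow\mathbf 1\{v\in R\}+\lambda\,(\Sigma(v)-Z_v(w))/(\deg v-1).$$
4. Return a node maximizing $\kappa^{-d(h,v)}\big[\mathbf 1\{v\in R\}+\lambda\,\Sigma(v)/\deg v\big]$.

The last step is correct because $d(o,v)=d(o,h)+d(h,v)$ on the hull. The number of arithmetic operations is linear in the size of the hull, which is at most $|S_t|$. This is the same order as for relative-leaf counting and rumor centrality.

### 3.2 A Matching Lower Bound

For complete snapshots, the first term in (5) is unavoidable.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds whenever $\Delta\ge3$ and $D\ln\Delta\ge C$. There are a $D$-branching tree with degrees at most $\Delta$ and a law of independent delays for which, at every sufficiently large time $t$, every estimator $\tilde s$ satisfies*
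$$\sup_s\ \Pr\nolimits_s\{d(\tilde s(S_t),s)\ge cD\ln(D\ln\Delta)\}\ge0.09.$$
*The estimator may be randomized and may depend on the law and on $t$. For $D=1$, the law is exponential.*

*Proof of Theorem 3.* Start from a node $z$ with $\Delta$ children. Give each node at depths $1,\dots,D-1$ exactly $\Delta-1$ children. There are $N=\Delta(\Delta-1)^{D-1}$ nodes at depth $D$. Make each of them the root of an infinite binary tree whose edges are subdivided into $D$ edges. We call these $N$ subtrees *limbs*, and let $b_i$ be the parent of the root of limb $i$. The resulting tree is $D$-branching. Put $n=\ln N$, so that $n\ge(D\ln\Delta)/2$.

Give each undirected edge an independent delay, which is exponential with mean $1$ with probability $\alpha$, and zero otherwise. Take $\alpha=1$ if $D=1$, and $\alpha=1-e^{-2/D}$ if $D\ge2$. Direct calculation gives
$$\frac1D\le\alpha\le\frac2D,\qquad(1-\alpha)^{D-1}\ge e^{-2},\qquad\mathbb Ee^{-7\sigma_D}=\Big(1-\frac{7\alpha}8\Big)^D\le\frac14,\tag{17}$$
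where an empty product equals $1$. The last bound implies that all snapshots are finite.

Set $h=\lfloor(\ln n)/1000\rfloor\ge1$, $t_0=30h$ and $M=25e^{7t_0}$. Then $M\le25n^{0.21}$. Let $P_i$ describe the infection from a node $s_i$ that lies $hD$ levels below the root of limb $i$. Let $X$ be the total delay from $s_i$ to $b_i$. Let $E_i$ be the event that the following three conditions hold.

1. All delays between $b_i$ and $z$ are zero.
2. $X\le t_0-1$.
3. At time $t_0$, at most $M$ nodes of degree $3$ in limb $i$ are infected.

Since $\mathbb EX\le3h$, the second condition fails with probability at most $0.11$. By (17), the count in the third has mean at most
$$e^{7t_0}\Big(1+\sum_{j\ge1}3\cdot2^{j-1}4^{-j}\Big)=\frac M{10}.$$
The first condition is independent of the other two. Hence $P_i(E_i)\ge0.79e^{-2}>0.1$.

Let $Q$ describe an infection started at $z$ at an independent random time with the law of $X$. This experiment does not depend on $i$. In both experiments, assume condition 1 and fix the value $X=x\le t_0-1$. Then $b_i$ and $z$ are infected at time $x$. The snapshot outside limb $i$ has the same conditional law under $P_i$ and $Q$, and it is independent of the snapshot inside the limb.

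On $E_i$, the infected part of limb $i$ has at most $3DM$ edges, counting the edge from $b_i$. It has at most $2M$ edges leading to uninfected nodes. Under $Q$, we can force any such pattern by giving the former edges delay at most $1/(3DM)$, and the latter delay greater than $t_0$. This has probability at least
$$\pi:=F_1\big(1/(3DM)\big)^{3DM}(\alpha e^{-t_0})^{2M}.$$
For $D=1$ we have $F_1(1/(3M))\ge1/(6M)$. For $D\ge2$ we have $F_1(0)=e^{-2/D}$. Since $D\le2n$, it follows that
$$\ln(1/\pi)\le CM\ln(DM)\le n/2$$
once $D\ln\Delta$ is large enough. Integrating over $x$, we obtain, for every set $A$,
$$P_i(\{S_{t_0}=A\}\cap E_i)\le\sqrt N\;Q(S_{t_0}=A).$$

The limbs are disjoint, so $\sum_iP_i(\{\tilde s\in\text{limb }i\}\cap E_i)\le\sqrt N$. For some $i$, the estimator therefore lies outside limb $i$ with $P_i$-probability at least $0.1-N^{-1/2}\ge0.09$. Its error then exceeds $hD\ge cD\ln(D\ln\Delta)$.

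Finally, given $S_{t_0}$, the residual delays on its boundary are independent exponentials, and all delays farther out are fresh. For $t>t_0$, the snapshot $S_t$ can thus be simulated from $S_{t_0}$ without knowing the source. The bound extends to all such $t$. □

The term $Dk$ in (5) is also necessary. Subdivide each edge of the $3$-regular tree into $D$ edges. Let each delay be $1$ with probability $e^{-1/D}$, and $\infty$ otherwise. Every outbreak is finite, because $2/e<1$. Two sources at distance $2kD$ produce the same final snapshot with probability $e^{-2k}$. For one of them, any estimator has final error at least $kD$ with probability at least $e^{-2k}/2$.

### 3.3 Trees That Admit Distribution-Free Localization

A tree is *nonamenable* if there is $\delta>0$ such that every finite set $W$ of nodes has at least $\delta|W|$ boundary edges.

**Theorem 4.** *For an infinite tree of bounded degree, the following are equivalent.*

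*a) The tree is nonamenable.*

*b) The tree is $D$-branching for some $D$.*

*c) Some estimator $\tilde s$ satisfies*
$$\lim_{k\to\infty}\ \sup\ \Pr\{S_t\text{ is finite and }d(\tilde s(S_t),s)>k\}=0,$$
*where the supremum is over all sources, all times and all laws of independent delays.*

*Proof of Theorem 4.* Theorem 1 shows that b) implies c).

To see that b) implies a), it suffices to consider a finite connected set $W$. Suppose it has $b$ boundary edges. Since the core has no leaves, $W$ contains at most $b$ nodes of core degree at least $3$. Every node of $W$ is within distance $2D$ of such a node in $W$, or of the inner endpoint of a boundary edge. Hence $|W|\le2b\Delta^{2D+1}$.

Now suppose that b) fails, and fix $\ell\ge1$. Then one of two things happens. There may be a core path of $3\ell$ edges whose nodes all have core degree $2$. Otherwise there is a node at distance more than $3\ell$ from the core, which may be empty. In that case, take the first $3\ell$ edges of an infinite path from this node.

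In either case, deleting one edge from the first third of the path and one from the last third leaves the middle third in a finite component. This gives arbitrarily large finite sets with two boundary edges, so a) fails.

Next, let each delay be $1$ with probability $e^{-1/\ell}$, and $\infty$ otherwise. With probability $e^{-1}(1-e^{-1})^2>0.14$, all delays on the middle third are finite and each outer third has an infinite delay. On this event, the two ends of the middle third produce the same snapshot at all large times. For one of these two sources, any estimator errs by at least $\ell/2$ with probability at least $0.07$. Since $\ell$ is arbitrary, c) fails. □

## 4 Conclusion

Multiplying the average arm length recursion by a constant, and giving a small preference to one fixed direction, yields a source estimator whose accuracy does not depend on the delay law or the observation time. On nonamenable trees of bounded degree, it uses linearly many operations and has an exponential error tail. For complete snapshots, its dependence on $D$, $\Delta$ and the confidence level has the optimal worst-case order. No other infinite tree of bounded degree permits a uniform guarantee. We have made no attempt to optimize the absolute constants.

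The proof uses the fact that the delays along every path from the source form the same renewal process, and that they alone determine the infection times on that path. This fails when the infection can arrive by competing routes. It remains open which networks with many cycles admit a distribution-free estimator.
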